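# A Square-Root Law for the Stability of Discrete-Time Pairwise Route Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete-time nonlinear pairwise swapping dynamics (DNPSD) keeps route flows feasible at every reaction sensitivity $\theta$. This paper asks whether one sensitivity can also keep the equilibrium stable, however unequal the road capacities are. Let $\mu$ be the largest marginal external cost of an equilibrium route, and let $\varepsilon$ be the smallest share of demand on such a route. Descent of the Beckmann function is guaranteed only while $\theta\mu$ is of order $\varepsilon$. It is proved that i) on a parallel network the equilibrium is locally stable whenever $\theta\mu<1$, and this constant is sharp; ii) on every network it is locally stable up to $\theta\mu$ of order $\sqrt\varepsilon$; iii) the order $\sqrt\varepsilon$ is sharp on every acyclic single-OD network that is not parallel; and iv) no network has a two-day cycle near equilibrium while $\theta\mu<1$. A numerical example shows two stable corridors that become unstable when joined in series.

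## 1 Introduction

Smith (1984) described the approach to user equilibrium (UE) by the proportional-switch adjustment process (PAP), in which travelers move to cheaper routes at rates proportional to the savings. In discrete time this rule can remove more flow from a route than the route carries. Zhang et al. (2015) cured this with the nonlinear pairwise swapping dynamics, whose day-to-day version, DNPSD, is feasible at every reaction sensitivity. In their experiment DNPSD converged at small sensitivities and fell into two-day oscillations at large ones. They noted that a suitable sensitivity may depend on the network, and they left a general stability theory open.

The existing results on discrete-time stability fall into three groups. For smooth stochastic choice models, the eigenvalues of a Jacobian give a test (Cantarella and Cascetta 1995; Watling 1999), but a pairwise swapping map generally has no Jacobian at UE. For descent processes, diminishing steps give convergence (Powell and Sheffi 1982; Mounce and Carey 2015), and so does a fixed step that is small compared with the reciprocal of the steepest cost slope (Fischer and Vöcking 2009). For rules based on imitation, slopes can be replaced by elasticities, because a lightly used route attracts few imitators (Ackermann et al. 2009; Fischer et al. 2010). In the opposite direction, Bielawski et al. (2024) constructed comparison protocols that are chaotic in two-strategy games.

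DNPSD lacks the protection that imitation gives. The flow it sends to a cheaper route does not depend on the size of that route, so a motorway can flood a side street in one day. A descent argument therefore requires a sensitivity proportional to the share of the smallest road. Sensitivity, however, is a trait of travelers and does not shrink when a side street opens. This leads to our question: does a small road really destabilize the network?

We show that the answer depends on topology. Among parallel routes, small roads do no harm to local stability. With any other pattern of overlap they do, but the tolerable sensitivity falls only as the square root of their share. To our knowledge, this is the first stability bound for pairwise swapping on general networks that exceeds the descent range by an unbounded factor, and the first with a matching instability result. Classifying networks through small subnetworks follows the spirit of Milchtaich (2006), who studied the efficiency of equilibria.

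Section 2 recalls DNPSD. Section 3 treats parallel networks and two-day cycles. Section 4 proves the square-root law, Section 5 gives an example, and Section 6 concludes.

## 2 DNPSD

Each OD-pair $w$ has a demand $d^w>0$ and a set $K^w$ of routes. The total demand is $d$ and the total number of routes is $n$. We write $f_k$ for route flows, $v_e$ for link flows and $C_k=\sum_{e\in k}c_e(v_e)$ for route costs. A prime marks the value on the next day, and $[x]_+=\max(x,0)$.

For $k,p\in K^w$, let $g_{kp}=C_k-C_p$, and let $R_k=\{p\in K^w: g_{kp}>0\}$ be the set of candidates of route $k$. DNPSD (Zhang et al. 2015) is

$$f_k'=f_k+\sum_p m_{pk}-\sum_p m_{kp},\qquad m_{kp}=\begin{cases}\dfrac{f_k}{|R_k|}\left(1-e^{-\theta g_{kp}}\right),&p\in R_k,\\[2mm] 0,&\text{otherwise.}\end{cases}\tag{1}$$

Since $\sum_pm_{kp}\le f_k$, the flows stay feasible. We make three assumptions.

1) Demands are fixed, and all travelers have the same sensitivity $\theta>0$.
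2) Each $c_e$ is continuously differentiable and strictly increasing. The UE link flow $\mathbf v^*$ is then the unique feasible minimizer of the Beckmann function $V=\sum_e\int_0^{v_e}c_e$.
3) Call a route *shortest* if its cost at $\mathbf v^*$ is minimal in its OD-pair. On each link of a shortest route, the slope $a_e$ of $c_e$ at $v_e^*$ is positive.

With maxima taken over shortest routes, put

$$A_k=\sum_{e\in k}a_e,\qquad L=d\max_kA_k,\qquad \mu=\max_k\sum_{e\in k}a_ev_e^*.\tag{2}$$

Then $0<\mu\le L$. For BPR costs with exponent 4, $\mu$ is four times the largest congestion delay on a shortest route. In contrast, $L$ is huge if some road has a moderate delay and a tiny capacity.

**Definition 1** (stability). UE is *stable* if every neighborhood $U$ of $\mathbf v^*$ contains a neighborhood $U_0$ with the following property. From every feasible route flow whose link flow is in $U_0$, the link flows stay in $U$ and converge to $\mathbf v^*$.

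**Property 1** (swaps near UE). Let $Q=\sum_{k,p}m_{kp}g_{kp}$, and let $\zeta$ be the total flow on routes that are not shortest. Then

$$\sum_kC_k(f_k'-f_k)=-Q.\tag{3}$$

As $\mathbf v\to\mathbf v^*$, the quantities $\zeta$, $Q$ and $\mathbf f'-\mathbf f$ tend to zero uniformly. Near $\mathbf v^*$, flow leaving a shortest route goes only to shortest routes, and $\zeta$ is at most a constant times $Q$.

**Proof.** Eq. (3) follows from Eq. (1). The number $\sum_ec_e(v_e^*)(v_e-v_e^*)$ is the flow-weighted sum of the excess route costs at UE, so $\zeta\to0$. The gaps between shortest routes also tend to zero, and hence so does every $m_{kp}$. Near $\mathbf v^*$, each non-shortest route exceeds the shortest routes of its OD-pair in cost by a fixed margin. It therefore receives nothing from them, and it contributes at least a fixed multiple of its flow to $Q$. □

To see where descent ends, take two parallel links with UE flows $1-\varepsilon$ and $\varepsilon\le1/2$, and with slopes $\mu/(1-\varepsilon)$ and $\mu/\varepsilon$. If the large link is slightly dearer, one day multiplies the gap by $1-\theta\mu/\varepsilon+o(1)=1-\theta L+o(1)$. Thus $V$ can increase arbitrarily close to UE as soon as $\theta L>2$, that is, $\theta\mu>2\varepsilon$.

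## 3 Parallel networks and two-day cycles

**Definition 2** (parallel network). A single-OD network with at least two routes is *parallel* if each link lies either on all routes or on at most one.

The next proof tracks the minimum cost, a device familiar from load balancing (Bertsekas and Tsitsiklis 1989).

**Theorem 1.** On a parallel network, UE is stable if $\theta\mu<1$.

**Proof.** Links on all routes add a common constant to the costs, so we delete them. Then $C_k$ depends only on $f_k$. Put $\pi=\min_kC_k$, $s_k=C_k-\pi$ and $G=\sum_kf_ks_k$. Let $i_k$ and $o_k$ be the inflow and outflow of route $k$. Costs are bounded, so Eq. (1) gives a constant $\sigma\in(0,1/d]$ such that

$$o_k\le\theta f_ks_k,\qquad i_k\ge\sigma\sum_jf_j[s_j-s_k]_+\ge\sigma G-s_k .$$

For a shortest route, $C_k'-C_k=\tilde A_k(i_k-o_k)$, where the secant slope $\tilde A_k$ tends to $A_k>0$ as $\mathbf v\to\mathbf v^*$. Also $\theta f_k^*A_k\le\theta\mu<1$. Hence there is $\alpha>0$ such that, near UE,

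$$C_k'-\pi\ge(1-\theta f_k\tilde A_k)s_k+\tilde A_ki_k\ge\alpha(s_k+i_k)\ge\alpha\sigma G .$$

Near UE the minimum cost is attained on a shortest route, so $\pi'\ge\pi+\alpha\sigma G$.

As long as this inequality applies, no cost falls below the initial value of $\pi$. Thus $f_k\ge f_k^*-o(1)$ for every $k$, where $o(1)$ vanishes with the initial disturbance. The total flow is fixed, so $\mathbf f=\mathbf f^*+o(1)$, and by induction the inequality applies forever. Since $\pi$ is bounded, $G\to0$, and every limit point is the UE. □

On a general network, the same condition still excludes small oscillations of period two.

**Theorem 2.** On any network with $\theta\mu<1$, some neighborhood of $\mathbf v^*$ contains no non-constant two-day cycle.

**Proof.** Let $\mathbf f,\mathbf f'$ be a two-day cycle near UE. By Property 1 it uses only shortest routes. Put $\Delta_k=f_k'-f_k$, $\hat f_k=\max(f_k,f_k')$ and $Z=\sum_k\Delta_k^2/\hat f_k$, omitting routes with $\hat f_k=0$.

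Since $\sum_{p\in R_k}m_{kp}/g_{kp}\le\theta f_k$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_pm_{kp}\Big)^2\le\theta f_k\sum_pm_{kp}g_{kp}.$$

On one of the two days the outflow of route $k$ is at least $|\Delta_k|$. Hence $Z\le\theta(Q+Q')$. On the other hand, Eq. (3) and Cauchy–Schwarz give, with secant slopes $\tilde a_e$,

$$Q+Q'=\sum_k(C_k'-C_k)\Delta_k=\sum_e\tilde a_e\Big(\sum_{k\ni e}\Delta_k\Big)^2\le\sum_e\tilde a_e\Big(\sum_{k\ni e}\hat f_k\Big)\sum_{k\ni e}\frac{\Delta_k^2}{\hat f_k}\le(\mu+o(1))Z .$$

Close enough to UE, this forces $Z=0$. □

## 4 The square-root law

### 4.1 Stability on every network

The next theorem moves the stability limit from order $1/L$ to the geometric mean of $1/L$ and $1/\mu$.

**Theorem 3.** For each $n$ there is $\beta_n>0$ such that, on every network with $n$ routes and any number of OD-pairs, UE is stable if

$$\theta\le\frac{\beta_n}{\sqrt{\mu L}}.\tag{4}$$

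The idea is that costs can rise quickly but can only fall slowly. A flooded route must drain before the same travelers can flood it again. Overshoots are therefore rare, and the days between them pay for the increases of $V$.

**Proof.** Choose units with $\theta=d=1$, and put $\tau=\lceil L\rceil$ and $\gamma=\mu\tau$. Since $\mu\le L$, Eq. (4) gives $\mu\le\gamma\le\beta_n^2+\beta_n$. It suffices to prove stability when $\gamma<1$ is small enough in terms of $n$.

In this proof, the constants in $\lesssim$ and $O(\cdot)$ depend only on $n$. We work in a neighborhood $U$ of $\mathbf v^*$ whose size may depend on all the data. A *pair* is an ordered pair $(k,p)$ of shortest routes of one OD-pair. Put $q=\sqrt Q$ and $b_{kp}=f_k[g_{kp}]_+$. With sums over pairs, define

$$J=\sum A_pb_{kp},\qquad D=\sum A_kb_{kp},\qquad P=\sum A_pb_{kp}^2,\qquad S=D+\mu q .$$

Here $J$ measures cost rises, $D$ measures cost falls, and $P$ measures the overshoot in $V$.

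**One-day estimates.** By Property 1, we can choose $U$ so that the following hold whenever $\mathbf v\in U$:

- On links of shortest routes, the slope between $v_e$ and $v_e'$ lies in $[a_e/2,2a_e]$.
- Every shortest route has $f_kA_k\le2\mu$.
- Every pair has $|g_{kp}|,|g_{kp}'|\le\mu/\tau$, and hence $b_{kp}/(2n)\le m_{kp}\le b_{kp}$.
- Swaps out of non-shortest routes have total size at most $q$, and they contribute at most $\mu q$ to any cost change.

The last condition can be met because $\zeta$ is at most a constant times $q^2$, and $q\to0$. Using $A_k\le\tau$, we obtain

$$f_k[g_{kp}]_+^2\lesssim Q,\qquad b_{kp}\lesssim q,\qquad|f_k'-f_k|\lesssim q,\qquad S\lesssim\sqrt\gamma\,q,\qquad J\lesssim\sqrt{\tau P}.\tag{5}$$

For the bound on $S$, note that $(A_kb_{kp})^2=A_k\cdot f_kA_k\cdot f_k[g_{kp}]_+^2\lesssim\tau\mu Q$.

For shortest routes $k$ and $j$, let $\tilde A_{kj}$ be the sum of the secant slopes on their common links. Then $0\le\tilde A_{kj}\le2\min(A_k,A_j)$ and $\tilde A_{kk}\ge A_k/2$. Arrivals raise $C_k$ by $r_k=\sum_{(i,j)}\tilde A_{kj}m_{ij}$, while departures lower it by at most $2D$. Thus $C_k'-C_k=r_k+O(S)$, where

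$$0\le r_k\le2\sum_{(i,j)}\min(A_k,A_j)\,b_{ij}.\tag{6}$$

In particular $r_k\le2J$ and $f_kr_k\lesssim\mu q$. Since $r_p\ge A_pb_{kp}/(4n)$, every pair satisfies

$$g_{kp}'\le g_{kp}-\frac{A_pb_{kp}}{4n}+r_k+O(S),\qquad|g_{kp}'-g_{kp}|\lesssim J+S.\tag{7}$$

Moreover $b_{kp}'=f_k[g_{kp}']_++O(\mu q/\tau)$. Combining this with the two parts of Eq. (7) gives

$$b_{kp}'\le(1-\lambda_{kp})b_{kp}+O(S),\qquad\text{where }\lambda_{kp}=\min\Big(1,\frac{f_kA_p}{4n}\Big),\tag{8}$$

$$|D'-D|\lesssim\mu(J+q).\tag{9}$$

Finally, expand $V$. By Eq. (3), the linear term is $-Q$. Swaps within pairs contribute $O\big(\sum(A_p+A_k)b_{kp}^2\big)=O(P+\mu Q)$ to the remainder. The other swaps contribute at most a data-dependent constant times $\zeta^2$, which is at most $\mu Q$ after shrinking $U$. So

$$V'-V\le-Q+O(P+\gamma Q).\tag{10}$$

From now on, superscripts denote days. Suppose that days $0,\dots,T$ lie in $U$, where $T$ is a positive multiple of $\tau$.

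**Bounding the overshoots.** Fix a pair and drop its indices. Multiply Eq. (8) by $b'$ and use $2(1-\lambda)bb'\le(1-\lambda)b^2+b'^2$. This yields

$$\lambda b^2+b'^2-b^2\lesssim Sb'.$$

Sum over days $0,\dots,T-1$, multiply by $A_p$, and use $\lambda^T\le1$:

$$\sum_{t=0}^T\lambda^tA_p(b^t)^2\lesssim P^0+\sum_{t=1}^TS^{t-1}J^t .$$

On a day with $\lambda<\gamma^{1/4}$, we have $A_pb^2=f_kA_p\cdot f_k[g]_+^2\lesssim\gamma^{1/4}Q$. On any other day, $A_pb^2\le\gamma^{-1/4}\lambda A_pb^2$. Summing over pairs gives

$$\sum_{t=0}^TP^t\lesssim\gamma^{1/4}\sum_{t=0}^TQ^t+\gamma^{-1/4}\Big(P^0+\sum_{t=1}^TS^{t-1}J^t\Big).\tag{11}$$

**Bounding the cost rises in a block.** Let $I\subset\{0,\dots,T\}$ consist of $\tau+1$ consecutive days. Put $E=\sum_I(Q+P)$ and $h=\sqrt{\tau E}$. We claim that

$$Y:=\sum_IJ\lesssim h.\tag{12}$$

We may assume $E>0$. By Eq. (5), we have $\sum_Iq\lesssim h$ and $\sum_IS\lesssim\sqrt\gamma\,h$, and $J\lesssim h$ on each day of $I$. Write $Y=\sum_pY_p$ with $Y_p=\sum_I\sum_kA_pb_{kp}$. Fix $\Lambda>1$, to be chosen below, and consider one pair $(k,p)$.

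If $A_p\le\Lambda A_k$, then $\sum_IA_pb_{kp}\le\Lambda\sum_ID\lesssim\Lambda h$.

Suppose instead that $A_p>\Lambda A_k$. On days with $g_{kp}>h$ we have $b_{kp}\le f_kg_{kp}^2/h$, so these days contribute $O(\tau E/h)=O(h)$ to $\sum_IA_pb_{kp}$. Days with $g_{kp}\le0$ contribute nothing. If any days have $0<g_{kp}\le h$, let $t_0$ be the first and $t_1$ the last. Summing Eq. (7) over $t_0\le t<t_1$ gives

$$\frac1{4n}\sum_{t_0\le t<t_1}A_pb_{kp}^t\le h+\sum_Ir_k+O(h),$$

and day $t_1$ contributes at most $J^{t_1}\lesssim h$. Hence $\sum_IA_pb_{kp}\lesssim h+\sum_Ir_k$. Now $A_j\ge A_p$ implies $A_k<A_j/\Lambda$, so Eq. (6) gives

$$\sum_Ir_k\le2\sum_{j:\,A_j<A_p}Y_j+\frac{2Y}{\Lambda}.$$

The two cases together show that

$$Y_p\le B\Big(\Lambda h+\frac Y\Lambda+\sum_{j:\,A_j<A_p}Y_j\Big),$$

where $B$ depends only on $n$. Induction in increasing order of $A_p$ gives $Y\le(1+B)^n(\Lambda h+Y/\Lambda)$. Taking $\Lambda=2(1+B)^n$ proves Eq. (12).

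**Completing the proof.** The mean of $D$ on $I$ is $O(\sqrt\gamma\,h/\tau)$. By Eqs. (9) and (12), its total variation on $I$ is $O(\mu h)$. Also $\mu q\le\mu h=\gamma h/\tau$. Therefore

$$\max_IS\lesssim\frac{\sqrt\gamma\,h}{\tau},\qquad\Big(\max_IS\Big)\sum_IJ\lesssim\sqrt\gamma\,E .$$

Apply this to the blocks $\{j\tau,\dots,(j+1)\tau\}$. They cover every two consecutive days and contain each day at most twice. We get

$$\sum_{t=1}^TS^{t-1}J^t\lesssim\sqrt\gamma\sum_{t=0}^T(Q^t+P^t).$$

For small $\gamma$, Eq. (11) now yields $\sum P^t\lesssim\gamma^{1/4}\sum Q^t+\gamma^{-1/4}P^0$. Summing Eq. (10), again for small $\gamma$, gives

$$V^{T+1}+\frac12\sum_{t=0}^TQ^t\le V^0+O(\gamma^{-1/4}P^0).\tag{13}$$

By Property 1 and the uniqueness of $\mathbf v^*$, there is $\delta>0$ such that a day with $V\le V(\mathbf v^*)+\delta$ lies in $U$, as do the next $\tau$ days. Start so close to $\mathbf v^*$ that the right side of Eq. (13) is at most $V(\mathbf v^*)+\delta$. Induction over $T=\tau,2\tau,\dots$ keeps every day in $U$ and gives $\sum_tQ^t<\infty$. By Eq. (1), $Q^t\to0$ implies $f_k[g_{kp}]_+\to0$ for all routes $k,p$ of one OD-pair. So every limit point is a UE, and $\mathbf v^t\to\mathbf v^*$. Since $U$ can be arbitrarily small, UE is stable. □

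The proof uses only three features of the protocol: Property 1, the comparison of $m_{kp}$ with $b_{kp}$, and the fact that $Q\to0$ forces UE. Theorem 3 therefore also holds for the discrete-time PAP, $m_{kp}=\theta f_k[g_{kp}]_+$, provided it does not over-swap near UE.

### 4.2 Sharpness on every non-parallel network

In this subsection the network is acyclic and has one OD-pair. Its routes are all the directed paths from origin to destination, and there are at least two.

**Definition 3** (safe sensitivity). A choice of demand and BPR costs is *$\varepsilon$-balanced* if, in some UE, every shortest route carries at least $\varepsilon d$. The *safe sensitivity* $\Theta(\varepsilon)$ of the network is the supremum of the numbers $s$ such that, for every $\varepsilon$-balanced choice, UE is stable whenever $\theta\mu<s$.

**Property 2** (two obstructions). A non-parallel network has a subnetwork whose full set of routes has one of two forms.

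- *Triangle.* There are three routes $0,1,2$. Some link $e_0$ lies on routes 1 and 2 only, and for $i=1,2$ some link $e_i$ lies on route $i$ only.
- *Square.* There are four routes $0,1,2,3$, and $C_0+C_3=C_1+C_2$ identically. For $i=1,2$, some link $e_i$ lies on routes $i$ and 3 only.

**Proof.** The routes are the vertices of the polytope of unit link flows. Every face is obtained by setting some link flows to zero, so it is the polytope of a subnetwork. Let $e$ be a link on at least two routes but not on all. The face $\{v_e=1\}$ is proper and contains an edge. The two-dimensional faces through an edge do not all lie in one proper face, so some such face $F$ is not contained in $\{v_e=1\}$.

Two suitable coordinates are injective on the plane of $F$, and they map its vertices into $\{0,1\}^2$. Thus $F$ is a triangle or a parallelogram. Each side of $F$ is cut out by a link whose flow is 0 on that side and 1 at the other vertices.

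For a triangle, label the ends of the chosen edge 1 and 2, put $e_0=e$, and let $e_i$ cut out the side opposite $i$. For a parallelogram, label two opposite vertices 0 and 3, and let $e_1$ and $e_2$ cut out the sides $\{0,2\}$ and $\{0,1\}$. □

**Property 3** (realization). Prescribe positive flows on the routes of a subnetwork and positive slopes on the links they use. There are BPR costs for which these flows form a UE with these slopes, and the shortest routes are exactly those of the subnetwork.

**Proof.** A BPR function is any function $\alpha+\beta v^4$ with $\alpha,\beta>0$. At a flow $v_e>0$ it can have slope $a_e$ and any value above $a_ev_e/4$. Number the nodes increasingly along links and take $M$ large. Give each used link $(i,j)$ the equilibrium cost $M(j-i)$, and give every other link $(i,j)$ the free-flow cost $M(j-i)+1$. □

**Theorem 4.** If the network is parallel, then $\Theta(\varepsilon)=1$ for all $\varepsilon\le1/2$. Otherwise, for all sufficiently small $\varepsilon$,

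$$\beta_n\sqrt\varepsilon\le\Theta(\varepsilon)\le2000\sqrt\varepsilon.\tag{14}$$

**Proof. Parallel networks.** Theorem 1 gives $\Theta\ge1$. For the converse, use Property 3 with two routes of flow $1/2$. Give one private link of each route slope 1, and give the other links arbitrarily small slopes. Then $\mu$ is arbitrarily close to $1/2$. Each day multiplies a small gap by a factor at most $1-\theta+o(1)$, so UE is unstable for $\theta>2$.

**The lower bound.** In an $\varepsilon$-balanced choice, every link of a shortest route has $v_e^*\ge\varepsilon d$. Hence $L\le\mu/\varepsilon$, and Theorem 3 applies when $\theta\mu\le\beta_n\sqrt\varepsilon$.

**The construction.** Put $d=1$, $\Gamma=40000$ and $\theta=\sqrt{\Gamma\varepsilon}=200\sqrt\varepsilon$. Apply Property 3 to the subnetwork of Property 2, with the following data.

- Triangle: $f_1^*=f_2^*=\varepsilon$, slope $1/\varepsilon$ on $e_0$, and slope $1/(2\varepsilon)$ on $e_1$ and $e_2$.
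- Square: $f_1^*=f_2^*=\varepsilon$, $f_3^*=3\varepsilon$, and slope $1/\varepsilon$ on $e_1$ and $e_2$.

Route 0 carries the remaining demand. All other used links have a small slope $\eta>0$, chosen last. As $\eta\to0$, $\mu$ tends to $5/2$ or $8$, so $\theta\mu\le2000\sqrt\varepsilon$. We show that UE is unstable.

Let $g_i=C_i-C_0$ and $\mathbf g=(g_1,g_2)$. We first study the *first-order model*, in which costs are linearized, $\eta=0$, and $m_{kp}=\theta f_k^*g_{kp}/|R_k|$ for $p\in R_k$. This model is positively homogeneous in $\mathbf g$ and symmetric in the indices 1 and 2. Below, $O(\theta)$ has an absolute constant.

**Draining days.** When $g_1>g_2>0$, adding up the swaps gives

$$\mathbf g'=\mathbf g-\theta\begin{pmatrix}1&3/4\\1/4&7/4\end{pmatrix}\mathbf g\quad\text{(triangle)},\qquad\mathbf g'=\mathbf g-\theta\begin{pmatrix}3&1/2\\1/2&7/2\end{pmatrix}\mathbf g\quad\text{(square)}.$$

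In terms of $x=g_2/g_1$, this reads

$$g_1'=(1-\theta u)g_1,\qquad x'=\phi(x):=x-\frac{\theta y}{1-\theta u}.\tag{15}$$

For the triangle, $u=1+3x/4$ and $y=(1+3x(1-x))/4$. For the square, $u=3+x/2$ and $y=(1+x(1-x))/2$. In both cases $1/4\le y\le5/8$ and $u\le7y$ on $[0,1]$. For small $\theta$, the map $\phi$ is increasing and moves each point left by between $\theta/4$ and $\theta$. Moreover,

$$\ln\frac{g_1}{g_1'}\le\frac{\theta u}{1-\theta u}\le7(x-x').\tag{16}$$

**Flooding days.** Suppose $g_1>0$ and $x=-\xi\theta$ with $1/16\le\xi\le1/8$. Route 2 is then the only candidate of route 0, and it receives from route 0 the flow $f_0^*\theta^2\xi g_1=f_0^*\Gamma\varepsilon\xi g_1$. All other swaps are $O(\varepsilon\theta)g_1$. Hence

$$\mathbf g'=g_1\big[(1,0)+\Gamma\xi(\nu_1,\nu_2)+O(\theta)\big],\tag{17}$$

where $(\nu_1,\nu_2)$ is $(1,3/2)$ for the triangle and $(0,1)$ for the square. Now $g_2'>g_1'>0$, and

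$$\frac{g_1'}{g_2'}=\chi(\xi)+O(\theta),\qquad\chi(\xi)=\frac{\nu_1}{\nu_2}+\frac1{\Gamma\xi\nu_2}\in(0,\,0.7).$$

**A repeating round.** Put $x_0=0$ and $x_j=\phi^{-1}(x_{j-1})$. Choose $N\ge1$ with $\chi(1/12)\in[x_{N-1},x_N]$, and let

$$X=\phi^{-N}\big([-\theta/8,-\theta/16]\big).$$

Since $\phi(0)\le-\theta/4$, we have $X\subset(x_{N-1},x_N)$. So $X$ lies within $\theta$ of $\chi(1/12)$.

A state with $g_1>0$ and $x\in X$ passes through $N$ draining days and one flooding day. Call this a *round*, and exchange the indices 1 and 2 after it. For small $\varepsilon$, a round has three properties.

- (a) On each of its days the route costs are distinct, and their order is the same for all $x\in X$.
- (b) It multiplies $g_1$ by more than 2. Indeed, by Eqs. (16) and (17), the factor is at least $e^{-7}(\Gamma/16-O(\theta))$, and $2500e^{-7}>2.2$.
- (c) It sends the endpoints of $X$ strictly to opposite sides of $X$. Indeed, $\chi(1/8)<\chi(1/12)<\chi(1/16)$, with margins independent of $\theta$.

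**Return to DNPSD.** Fix such an $\varepsilon$, and consider flows on the subnetwork. If $\eta$ and $|\mathbf f-\mathbf f^*|$ are small, one day of DNPSD changes $\mathbf g$ as in the first-order model, up to an arbitrarily small multiple of $|\mathbf g|$. Properties (a)–(c) are strict, and they concern finitely many days and a compact set of directions. They therefore hold for DNPSD when $\eta$ is small and the round starts in a small neighborhood $\mathcal N$ of $\mathbf f^*$. By (a), the round depends continuously on its initial flow. It moves $\mathbf f$ by at most a constant times the initial $g_1$.

Suppose UE were stable, and fix a small $r>0$. The map $\mathbf f\mapsto\mathbf g$ has full rank at $\mathbf f^*$. So there are compact arcs of feasible flows, arbitrarily close to $\mathbf f^*$, on which $g_1>0$ and $x$ runs through $X$. Choose one so close that all its trajectories satisfy $|\mathbf g|\le r$ forever.

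By (c) and the intermediate value theorem, some sub-arc again runs through $X$ after one round. This step can be repeated indefinitely. Indeed, by (b) the values of $g_1$ at the starts of successive rounds sum to at most $2r$, so for small $r$ every round starts in $\mathcal N$. After $j$ rounds, $g_1$ is at least $2^j$ times its minimum on the original arc. For large $j$ this contradicts $|\mathbf g|\le r$. □

**Corollary 1.** On every non-parallel network of this subsection, UE can be unstable with $\theta\mu$ arbitrarily small and with no non-constant two-day cycle near UE.

**Proof.** Combine Theorems 2 and 4. □

## 5 Numerical example

The constants in Theorem 4 are generous. This section illustrates the mechanism at more modest values, using the first-order model. The calculations are exact for that model and are not used in the proofs.

### 5.1 One corridor

A main road carries flow 199 and a side road carries flow 1. The side road has slope 1, the slope of the main road is neglected, and $\theta=0.45$. Thus $\theta\mu=0.45$ and $\theta L=90$.

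If the side road is slightly cheaper, the gap is multiplied by $-88.55$ on the first day and by $0.55$ on every later day. The flows converge, although $\theta$ is 45 times the descent limit.

### 5.2 Two corridors in series

Join two copies, and let the same travelers use both side roads at UE. Now $\theta\mu=0.9$. Let $g_i$ be the excess cost of side road $i$. One day gives

$$\mathbf g'=\begin{cases}(0.7g_1-0.15g_2,\ -0.15g_1+0.7g_2),&g_1,g_2>0,\\(0.55g_1-0.225g_2,\ -0.225g_1-88.775g_2),&g_1>-g_2>0.\end{cases}$$

For $0<x\le0.1$, two days give

$$(1,x)\mapsto(0.7-0.15x,\ -0.15+0.7x)\mapsto(0.41875-0.24x,\ 13.15875-62.10875x).$$

The second coordinate now exceeds $6.9$, and the ratio of the first to the second lies in $(0,0.1)$. By symmetry the pattern repeats every four days, and it grows by a factor above $6.9$ every two days. Travelers who leave one flooded side road also vacate the other, which the main road then floods in turn.

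## 6 Conclusions and future research

### 6.1 Research conclusions

This paper determines how unequal road sizes limit the reaction sensitivity of DNPSD.

1) On parallel networks they impose no limit beyond $\theta\mu<1$, and this constant is exact.
2) On every network, local stability extends to $\theta$ of order $1/\sqrt{\mu L}$, whereas descent can fail at $2/L$.
3) Among acyclic single-OD networks, the safe sensitivity is either 1 or of order $\sqrt\varepsilon$. No topology has an intermediate order.
4) On every non-parallel network in this class, stability can be lost long before a small two-day cycle is possible.

### 6.2 Future research

The stability results are local, and they do not describe the response to large incidents. Three questions remain.

1) Our constant $\beta_n$ decreases rapidly with $n$, so Eq. (4) gives a scaling law and is not yet a practical step-length rule. We do not know whether an absolute constant is possible.
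2) Theorem 3 covers several OD-pairs, but the classification in Theorem 4 does not.
3) Estimating the basin of attraction would connect these thresholds with the meta-stable phase observed by Zhang et al. (2015).
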